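\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sect}[1]{\par\bigskip\bigskip\noindent\textbf{#1}\par\nopagebreak\medskip\noindent\ignorespaces}
\newcommand{\subsect}[1]{\par\medskip\noindent\textit{#1}\par\nopagebreak\smallskip\noindent\ignorespaces}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\textbf{\large One Extra Soldier: The Complexity of the\\ Weighted Arad-Rubinstein Game}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} In the Arad-Rubinstein version of the discrete Colonel Blotto game, a tied battlefield is lost by both players. This paper asks whether that rule affects the tractability of the two-player game when battlefields have common, but possibly unequal, values. With equal budgets (written in unary), it does not: a symmetric equilibrium can be computed in polynomial time, and its marginals are unique. Our main result is that, if one player has a single soldier more than the other, then computing an exact Nash equilibrium is PPAD-complete, even when budgets and values are written in unary. By contrast, the game with shared ties is known to be solvable in polynomial time whether or not the budgets are equal. Earlier PPAD-hardness results for winner-take-all Blotto games required either a third player or player-specific values.

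\medskip
\noindent\textbf{Keywords.} Colonel Blotto games, tie-breaking rules, Nash equilibrium, PPAD

\sect{1. Preliminaries}
\subsect{1.1 Introduction}
In the discrete Colonel Blotto game, two players simultaneously divide their soldiers among several battlefields, and each battlefield goes to the player who sends more. If tied battlefields are shared and the players agree on what each battlefield is worth, the game is constant-sum. An exact equilibrium can then be found by linear programming, for any budgets and any values, although the number of pure strategies is exponential (Ahmadinejad et al., 2019; Behnezhad et al., 2023).

The experiment of Arad and Rubinstein (2012) used a different rule, under which nobody wins a tied battlefield. Ewerhart and Ka\'zmierowski (2024) began the equilibrium analysis of that game. For equal budgets and identical battlefields, and under a divisibility assumption, they showed that the uniform equilibrium of Hart (2008) survives the change of rule. This raises the question of whether the rule is a mere detail, so that the solution of the constant-sum game can be carried over in general. We show that tractability carries over to all games with equal budgets, and that it fails when the budgets differ by one, unless PPAD${}={}$FP.

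\subsect{1.2 Contribution}
Our main result (Proposition 2) concerns two players, common battlefield values, worthless ties, and budgets $N+1$ and $N$. We prove that computing an exact Nash equilibrium of such a game is PPAD-complete, even if all numbers are written in unary. The problem is therefore as hard as solving an arbitrary bimatrix game (Chen et al., 2009). Moreover, in the games that we construct, players never tie at a positive bid in any equilibrium. The only value that is ever lost is that of battlefields left empty by both.

The extra soldier is essential. With equal budgets, and if a tie is worth at most half a victory, a symmetric equilibrium can be computed in polynomial time (Proposition 1). If a tie is worth strictly less, its marginals are unique. In particular, the marginals found by Ewerhart and Ka\'zmierowski (2024) are the only ones that occur in a symmetric equilibrium of the Arad-Rubinstein game.

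The hardness result concerns exact equilibria and uses battlefields of unequal value. We make no hardness claim for identical battlefields or for approximate equilibria.

\subsect{1.3 Related literature}
The closest work is Bichler and Ghosh (2026b). With shared ties, they proved PPAD-completeness, already at inverse-polynomial accuracy, for two players with player-specific values and for three players with common values and unequal budgets. In their classification, two players with common values form the case that is exactly solvable for arbitrary budgets. This is the case considered here. Earlier, Bichler and Ghosh (2026a) had shown hardness for many players with player-specific values. Pollatos and Kontogiannis (2026) did so for five players, and for two players whose payoffs are not of the winner-take-all form. They also found that tie-breaking matters in the multiplayer game, which becomes easy if all tied players receive the full prize. In our setting, it is the departure from shared ties that creates the difficulty.

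We reduce from the Pure-Circuit problem of Deligkas et al.\ (2024). The idea of recovering bid probabilities from the opponent's marginal gains, which underlies Lemma 3, also appears in the reductions of Bichler and Ghosh (2026b). They further used convexity to compute symmetric equilibria under equal budgets and shared ties. Proposition 1 is in the same spirit. It rests on the observation that inefficient ties make the game stable in the sense of Hofbauer and Sandholm (2009), and strictly so in the marginals.

\subsect{1.4 Overview of the paper}
Section 2 sets up the model, and Section 3 treats equal budgets. Section 4 states the main result. The reduction is described in Section 5 and analyzed in Section 6. Section 7 concludes. An appendix collects the technical proofs.

\sect{2. The model}
\subsect{2.1 Setup and notation}
Players $A$ and $B$ have $N^A$ and $N^B$ soldiers. There are $K$ battlefields, and battlefield $k$ has the rational value $\nu_k>0$ for both players. A pure strategy of player $i$ is a vector $s^i$ of $K$ nonnegative integers, called bids, that sum to $N^i$. Her payoff is
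\[
\pi^i(s^i,s^{-i})=\sum_{k=1}^K \nu_k\Big(\mathbf 1_{s^i_k>s^{-i}_k}+\frac{\alpha}{2}\,\mathbf 1_{s^i_k=s^{-i}_k}\Big).
\]
The parameter $\alpha$ is that of Ewerhart and Ka\'zmierowski (2024). The standard game has $\alpha=1$. We call the game with $\alpha=0$ the \textit{weighted Arad-Rubinstein game}. The game of the experiment is the special case $N^A=N^B=120$, $K=6$, and $\nu_k=1$.

\subsect{2.2 Equilibrium concept}
We consider exact mixed-strategy Nash equilibria. The marginal of a mixed strategy $\sigma$ on battlefield $k$ is denoted by $\sigma_k$. As in the literature, budgets are written in unary, and a mixed strategy is given as a list of pure strategies with rational probabilities. A bid is \textit{used} if it has positive probability. For the class PPAD, see Papadimitriou (1994).

\sect{3. Equal budgets}
We start with the tractable case.

\begin{proposition}
Let $N^A=N^B$, and let $\alpha\in[0,1]$ be rational. Then, a symmetric equilibrium can be computed in polynomial time. If $\alpha<1$, all symmetric equilibrium strategies have the same marginals.
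\end{proposition}
\begin{proof} See the Appendix. \end{proof}

\begin{corollary}
In the Arad-Rubinstein game with $120$ soldiers and six identical battlefields, a mixed strategy is a symmetric equilibrium strategy if and only if all its marginals are uniform on $\{0,\dots,40\}$.
\end{corollary}
\begin{proof}
Such strategies exist and are symmetric equilibrium strategies (Ewerhart and Ka\'zmierowski, 2024, Prop.~1 and Lemma A.1). By Proposition 1, there are no others.
\end{proof}

\sect{4. One extra soldier}
\subsect{4.1 The main result}
The picture changes as soon as the budgets differ.

\begin{proposition}
Computing an exact Nash equilibrium of a weighted Arad-Rubinstein game is PPAD-complete. This remains true if $N^A=N^B+1$ and all values are positive integers written in unary.
\end{proposition}
\begin{proof} See Sections 5 and 6 for hardness, and the Appendix for membership. \end{proof}

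\subsect{4.2 Discussion}
The reduction uses one very valuable battlefield. The contest for it makes the number of soldiers that a player has left for the other battlefields random, in a way that can be determined exactly. Each player therefore ranks the possible uses of her soldiers, and the probability of each use depends on its rank. We encode a circuit in the two rankings.

Signals pass from $A$'s ranking to $B$'s through battlefields called \textit{targets}. On a target, $B$ bids zero or one, and $A$ bids zero or two. What $B$ gains from her soldier depends on how often $A$ attacks. What $A$ gains from attacking does not depend on $B$, because an empty battlefield yields nothing. Such one-way influence is impossible in a constant-sum game.

Signals pass back through more valuable battlefields called \textit{relays}. A block of identical relays interrupts the sequence of targets in $A$'s ranking, and thereby opens a gap in $B$'s gains from the targets. When the block moves, some targets jump across the gap. A second block, placed inside that gap in $B$'s ranking, detects this and moves in the opposite direction in $A$'s ranking. The main difficulty is to show that \textit{every} equilibrium behaves in this way, although each battlefield has only one value to be chosen.

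\sect{5. The construction}
\subsect{5.1 Sign networks}
A \textit{sign network} has an even number $m$ of nodes $e=1,\dots,m$. Nodes $2c-1$ and $2c$ form \textit{cell} $c$. Each node $e$ has a source cell $c(e)$ and a threshold $\tau_e\in\{-1,0,1\}$. A \textit{solution} is a vector $z\in[-1,1]^m$ such that, with $S_e=z_{2c(e)-1}+z_{2c(e)}$,
\[
S_e\le\tau_e-\tfrac12\ \Rightarrow\ z_e=1,\qquad S_e\ge\tau_e+\tfrac12\ \Rightarrow\ z_e=-1 .
\]
The network is \textit{ordered} if there is an even $m_0$ such that $c(1)\ge\dots\ge c(m_0)$, and $c(e)\le m_0/2$ for all $e\ge m_0$.

\begin{lemma}
Solving ordered sign networks is PPAD-hard, also if $m$ is required to exceed any given constant.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\subsect{5.2 Parameters}
Fix an ordered sign network with $m$ large. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $m\to\infty$. Let
\begin{gather*}
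\eps=m^{-2},\quad \delta=m^{-5},\quad \ell=m^{6},\quad L=m^{13},\quad Z=mL,\\
E=Z/\delta=m^{19},\quad C=m^{20},\quad \Lambda=m^{22},\quad V=m^{100}.
\end{gather*}
Here, $\ell$ will be the size of a signal, $L$ the size of a block, and $E$ the error in our coarse estimates. Further, let
\begin{gather*}
n=\eps V,\quad N=n+2\delta V,\quad x_*=2\eps-\eps^2-\tfrac54\delta,\quad u=1-x_*,\quad j_*=\tfrac12u\delta V,\\
J=\frac{1-\eps}{\delta}-1,\qquad H=\frac{2u(1-2\delta)}{\delta},\qquad \mu=\frac{x_*-\delta}{J\delta}=2\eps+\eps^2+O(\delta).
\end{gather*}
The numbers $n$, $j_*$, and $J$ are integers, and $N$ is even. The budgets are $N^A=N+1$ and $N^B=N$.

Node $e$ receives a \textit{position} $g_e$. We set $g_1=0$, and we let $g_{e+1}-g_e$ equal $\Lambda$ for $e<m_0$ and $m\Lambda$ for $e\ge m_0$. Thus, $g_e\le m^{24}$. Let $\bar g_c$ be the midpoint of $g_{2c-1}$ and $g_{2c}$. As the network is ordered,
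\begin{equation}\label{layout}
\bar g_{c(e+1)}-\bar g_{c(e)}\le g_{e+1}-g_e .
\end{equation}
Define
\[
\omega(g)=\frac8u\sum_{c:\ \bar g_c\le g}(g_{2c}-g_{2c-1}),\qquad \phi(g)=u\,\omega(g)-8g .
\]
The function $\phi$ has slope $-8$ between its jumps and takes the same value $\phi_c$ at both nodes of cell $c$. The distance between neighboring cells is at least the width of either. Hence,
\begin{equation}\label{saw}
\begin{gathered}
\phi(g)>\phi_c\iff g<g_{2c-1}\ \text{ or }\ \bar g_c\le g<g_{2c},\\
|\phi(g)-\phi_c|\ge 8\min\{|g-g_{2c-1}|,\,|g-g_{2c}|,\,\Lambda/2\}.
\end{gathered}
\end{equation}

\subsect{5.3 The battlefields}
There will be $n$ targets and, for each node $e$, a \textit{block} of $L$ relays. Player $A$ will deploy her soldiers in pairs. We first fix a \textit{reference ranking} of such pairs. Ranks $1,\dots,Z$ go to the first pairs on the relays, starting with block $m$ and ending with block $1$. The second pairs on the relays of block $e$ get the ranks $i$ with $-L/2<i-(j_*-g_e)\le L/2$. Targets $1,\dots,n$ fill the remaining ranks up to $n+2Z$, in order. If target $j$ has rank $i$, its position is $\gamma_j=j_*-i$. Let
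\[
\widehat F(i)=x_*+\frac{4(j_*-i)+(H-2)(Z-2i)^+}{V},
\]
which is the intended probability of rank $i$ near the top of the ranking. Let $p_e$ be the average of $\widehat F$ over the ranks of the first pairs of block $e$, and put
\begin{gather*}
q_e=x_*+\frac{4g_e}{V},\qquad \beta_e=2u+\frac{\phi_{c(e)}+10e\ell/\delta}{V},\qquad \beta_e^\pm=\beta_e\pm\frac{4\ell}{\delta V},\\
v_e=\frac{2\beta_e}{p_e-q_e},\qquad \lambda_e=\frac{v_eq_e}{2}-J\mu,\qquad D_e=\frac{2V+\omega(g_e)}{v_e}.
\end{gather*}
The intervals $[\beta_e^-,\beta_e^+]$ are pairwise disjoint.

The game has one \textit{main} battlefield, of value $V$, and the following \textit{minor} battlefields:
\begin{itemize}
\item \textit{targets} $j=1,\dots,n$, of value $a_j=2+\omega(\gamma_j)/V+(n-j)/V^4$;
\item for each $e$, a block of $L$ \textit{relays} of value $v_e$;
\item for each $e$, $C$ \textit{markers} of value $\beta_e^-$ and $C$ markers of value $\beta_e^+$;
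\item for each $e$, a group of \textit{spacers}, of value $\lambda_e+2\Lambda/(\delta V)$ if $e<m$, and of value $\kappa\in[\frac54,\frac74]$ if $e=m$;
\item $V^2$ \textit{reserve fields} of value $\mu$.
\end{itemize}
Note that $a_1>\dots>a_n\ge2$. Each value is rounded to a multiple of $V^{-5}$ as soon as it is defined, so that rescaling makes all values integers of polynomial size. The rounding errors are far below all error terms and will not be mentioned again. It remains to choose the group sizes and $\kappa$.

\subsect{5.4 Calibration}
The \textit{reference list} describes what $B$'s soldiers are intended to earn. It has $Z$ entries $H$, an entry $2u+\phi(\gamma_j)/V$ for each target $j$, the values of all markers and spacers, and, for each $e$, $2L$ entries $\beta_e$ and $2L$ entries $\lambda_e$. Let $\hat r_e$ be $L$ plus the number of entries above $\beta_e$, and let $\hat r'_e$ be $L$ plus the number of entries above $\lambda_e$. We choose the sizes of groups $m,m-1,\dots,1$, in this order, so that
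\begin{equation}\label{sizes}
\hat r'_e=\hat r_e+\lfloor D_e\rfloor+\tau_e\ell\qquad(e=1,\dots,m).
\end{equation}

For $\xi\in[0,1]^n$, let $\mathcal L(\xi)$ be the reference list with the entry of target $j$ replaced by $a_j(1-\xi_j)$, filled up to length $N$ with entries $\mu$. Let $\Theta_\xi(t)$ be the sum of all but the $t$ largest entries of $\mathcal L(\xi)$. It is interpolated linearly between integers and is zero for $t\ge N$. Define
\[
\Gamma_j(\xi)=\frac{\Theta_\xi\big(2j+2T(\xi_j)\big)}{V},\qquad T(y)=Z+\frac{Z\,(x_*-\delta-y)^+}{\delta\mu}.
\]
The probabilities with which $A$ attacks the targets will form an approximate fixed point of $\Gamma$.

\begin{lemma}
\textup{(i)} We have $v_e=\frac2\delta(1+O(m^{29}/V))$ and $\lambda_e=1+O(m^{32}/V)$. Moreover, $v_{e+1}/v_e\ge1+\Lambda/(\delta V)$ and $\lambda_{e+1}-\lambda_e>3\Lambda/(\delta V)$.

\noindent\textup{(ii)} The group sizes given by \eqref{sizes} are positive. Up to $O(m^{24})$, we have $\hat r_e=n-j_*$ and $\hat r'_e=n-j_*+\delta V$, and both the size of group $m$ and the total number of spacers equal $\delta V-j_*$.

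\noindent\textup{(iii)} The map $\Gamma$ is a contraction of $[0,1]^n$ with modulus at most $\frac12$ in the maximum norm. In polynomial time, one can find $\kappa$ such that its fixed point $\hat\xi$ satisfies $|\Theta_{\hat\xi}(0)-V\widehat F(0)|\le1$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\noindent With this $\kappa$, the game is fully specified, and it has been constructed in polynomial time.

\sect{6. Equilibria of the constructed game}
Fix an arbitrary equilibrium. Lemmas 3 through 9 are proved in the Appendix, in the order in which they are stated.

\subsect{6.1 Bids}
Let $R^i$, the \textit{remainder}, be the number of soldiers that player $i$ sends to minor battlefields. Let $W^i(t)$ be the most she can earn there with $t$ soldiers against the opponent's strategy. Write $F(i)=\Pr(R^A\ge2i)$.

\begin{lemma}
Both remainders have support $\{0,2,\dots,N\}$. For even $t\le N$ and for $1\le i\le N/2$,
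\[
\Pr(R^B<t)=\frac{W^A(t)}{V},\qquad F(i)=\frac{W^B(N)-W^B(2i-2)}{V}.
\]
\end{lemma}

\begin{lemma}
Player $A$ bids zero or two on targets, an even number on relays, and zero on all other minor battlefields. Player $B$ bids zero or an odd number on relays, and at most one on all other minor battlefields. If $B$ leaves a relay empty, she bids at most one on every relay.
\end{lemma}

\subsect{6.2 Rankings}
By Lemma 4, $A$ buys \textit{pairs}. The pair on target $j$ has \textit{gain} $a_j$, and we denote by $\xi_j$ the probability that it is bought. Consider a relay of value $v$ on which $A$ bids $X$ and $B$ bids $Y$. The $i$-th pair of $A$ on it is bought with probability $x_i=\Pr(X\ge2i)$ and has gain
\[
G_1=v\Pr(Y\le1),\qquad G_i=v\Pr(Y=2i-1)\quad(i\ge2).
\]
Player $B$ buys \textit{singles}, i.e., first soldiers on minor battlefields, and pairs on relays. Her $i$-th pair raises her bid from $2i-1$ to $2i+1$. The \textit{price} of a single or a pair is what it earns per soldier. Thus, the single on target $j$ has price $a_j(1-\xi_j)$, and the $i$-th pair on a relay has price
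\[
\rho_i=\tfrac v2\,(x_i-x_{i+1}).
\]
Player $B$'s \textit{list} contains the price of each single once and the price of each pair twice.

\begin{lemma}
\textup{(i)} On each relay, $G_1\ge G_2\ge\cdots$ and $\rho_1\ge\rho_2\ge\cdots$. With remainder $2i$, player $A$ buys $i$ pairs of highest gain. Player $B$ buys a most profitable selection of singles and pairs.

\noindent\textup{(ii)} Every pair that $A$ ever buys has gain at least $2$, and only $O(E)$ of her pairs on relays have such a gain. Pairs of equal gain are bought with probabilities that differ by $O(E/V)$. A pair with gain above $a_1$ is bought with probability $F(1)-O(E/V)$.

\noindent\textup{(iii)} There is a number $w_0=O(E)$ with the following property. Define the \emph{rank} of a pair of $B$ as $V\Pr(\text{it is not bought})-w_0$. Suppose that $h\le L$ pairs of $B$ have the same price $\rho$ and the same rank $r$, and let $\frac23\eps V\le M\le N-\delta V$. If at least $M$ entries of her list exceed $\rho$, then $r\ge M+h-O(1)$. If at most $M$ entries are at least $\rho$, then $r\le M-h+O(1)$.
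\end{lemma}

\noindent We write $r_i$ for the rank of $B$'s $i$-th pair on a relay. By definition,
\begin{equation}\label{link}
r_2-r_1=V\Pr(Y=3)=VG_2/v .
\end{equation}
Let $\eta=W^B(N)-V\widehat F(0)$.

\begin{lemma}
We have $\eta=O(E)$, and $F(i)=\widehat F(i)+O(E/V)$ for $i\le\eps V/8$. For $j\le\eps V/10$, we have $\xi_j=x_*+(4\gamma_j+O(E))/V$, and the price of target $j$ is within $O(E/V)$ of its reference entry. For larger $j$, price and reference entry both exceed $2u+\eps/2$. Finally, up to $O(E)$, player $B$'s list has
\begin{itemize}
\item $\hat r_e+C$ entries that are at least $\beta_e^-$, and $\hat r_e-C$ entries above $\beta_e^+$;
\item $\hat r'_e$ entries above, or weakly above, any number within $\Lambda/(\delta V)$ of $\lambda_e$.
\end{itemize}
\end{lemma}

\subsect{6.3 Relays}
The next lemma shows that no relay can stray far from its intended place.

\begin{lemma}
On every relay of block $e$, we have $\beta_e^-\le\rho_1\le\beta_e^+$, and
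\begin{gather*}
x_1=p_e+O(E/V),\qquad x_2=q_e+O(E/V),\qquad \rho_2=\lambda_e+O\big(E/(\delta V)\big),\\
r_1=\hat r_e+O(C),\qquad r_2-r_1=D_e+o(1),\qquad x_i=(J+3-i)^+\,\frac{2\mu}{v_e}\quad(i\ge3).
\end{gather*}
\end{lemma}

\begin{lemma}
The numbers $G_1,G_2,\rho_1,\rho_2,r_1,r_2,x_1,x_2$ are the same on all relays of a block.
\end{lemma}

\begin{lemma}
We have $\eta=O(L/m)$, and $F(i)=\widehat F(i)+(\eta+O(1/\delta))/V$ for $i\le\eps V/8$.
\end{lemma}

\subsect{6.4 Proof of hardness}
By Lemmas 7 and 8, there is a unique $z_e\in[-1,1]$ such that, on all relays of block $e$,
\[
\rho_1=\tfrac{1-z_e}{2}\,\beta_e^++\tfrac{1+z_e}{2}\,\beta_e^- .
\]
Since $\rho_1=\frac{v_e}{2}\Pr(X=2)$, the vector $z$ can be read off from $A$'s strategy in polynomial time. We show that $z$ solves the network.

\medskip\noindent\textit{Step 1: Player $A$'s ranking.} In block $e$, we have $G_1=v_e(r_1+w_0)/V$, where $r_1+w_0=(n-j_*)(1+O(m^{26}/V))$. As $v_{e+1}/v_e\ge1+m^{27}/V$, the gain $G_1$ increases strictly with $e$. By Lemma 7 and \eqref{link}, $G_1$ is of order $\eps/\delta$, while $G_2<3$. Hence, the first pairs occupy their reference ranks, and Lemmas 8 and 9 give
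\[
x_1=p_e+(\eta+O(1/\delta))/V .
\]
By Lemma 7, $x_2$ increases by at least $3\Lambda/V$ from one block to the next, and later pairs are bought with probability at most $x_*-\delta/2$. By Lemma 5, the pairs ahead of the second pairs of block $e$ are therefore all first pairs, the second pairs of blocks $e+1,\dots,m$, and some targets. Outside the block, only one target can be tied with them. Let $d_e$ be the number of targets ahead of them in the reference ranking, minus the actual number. Their average rank is $j_*-g_e-d_e+O(1)$, so that
\[
x_2=q_e+(4d_e+\eta+O(1/\delta))/V .
\]
Consequently, $\rho_1=\frac{v_e}2(x_1-x_2)=\beta_e-\frac{v_e}{2}(4d_e+O(1/\delta))/V$. This means that
\begin{equation}\label{signal}
d_e=\ell z_e+O(1/\delta)=\ell\,\big(z_e+O(1/m)\big).
\end{equation}

\medskip\noindent\textit{Step 2: Player $B$'s list.} Fix $e$, and let $c=c(e)$ and $d=d_{2c-1}+d_{2c}$. The interval $I=[\beta_e^-,\beta_e^+]$ lies within $O(L/m)/V$ of $2u+\phi_c/V$. Consider a target $j$. If $\gamma_j$ is more than $\Lambda/4$ away from both nodes of cell $c$, then, by \eqref{saw} and Lemma 6, its price is on the same side of $I$ as its reference entry.

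Otherwise, $\gamma_j$ is within $\Lambda/4$ of $g_f$ for a node $f$ of cell $c$. Disregard a target that is tied with the second pairs of block $f$. Let $\gamma'_j$ be $j_*$ minus the actual rank of target $j$. By Lemma 9, its price is
\[
2u+\frac{\phi_c-8(\gamma'_j-g_f)+O(L/m)}{V}.
\]
By Step 1, $\gamma'_j-g_f\ge L/2-O(\ell)$ if the target is ahead of the second pairs of block $f$, and $\gamma'_j-g_f\le-L/2+O(\ell)$ if it is behind them. Its price is below $I$ in the first case and above $I$ in the second. Hence, only $O(1)$ targets have a price in $I$, and the number of targets with a price above $I$ exceeds the reference number by $d+O(1)$.

Apart from targets, from the markers of node $e$, and from the first pairs of block $e$, Lemma 7 shows that no entry of $B$'s list lies in $I$, and that as many lie above $I$ as in the reference list. Lemma 5(iii), applied with $h=L$, now gives
\begin{equation}\label{gate}
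\rho_1<\beta_e^+\ \Rightarrow\ r_1\ge\hat r_e+d-O(1),\qquad
\rho_1>\beta_e^-\ \Rightarrow\ r_1\le\hat r_e+d+O(1).
\end{equation}

\medskip\noindent\textit{Step 3: The thresholds.} By Lemmas 2 and 7, exactly $\hat r'_e-L$ entries exceed the price $\rho_2$ of block $e$, and exactly $2L$ entries equal it. Thus, $r_2=\hat r'_e+O(1)$. From $r_2-r_1=D_e+o(1)$ and \eqref{sizes}, we obtain
\[
r_1=\hat r_e+\tau_e\ell+O(1).
\]
By \eqref{signal}, $d=\ell(S_e+O(1/m))$. If $S_e\ge\tau_e+\frac12$, the first implication in \eqref{gate} forces $\rho_1=\beta_e^+$, i.e., $z_e=-1$. If $S_e\le\tau_e-\frac12$, the second forces $\rho_1=\beta_e^-$, i.e., $z_e=1$. So $z$ is a solution, and hardness follows from Lemma 1. \hfill$\square$

\sect{7. Conclusion}
With equal budgets, the tie-breaking rule of Arad and Rubinstein leaves the Colonel Blotto game tractable and even pins down the marginals of its symmetric equilibria. With one extra soldier and unequal battlefields, the same rule makes the exact solution as hard as that of any bimatrix game. Unless PPAD${}={}$FP, no polynomial-time construction can therefore extend the known equilibria to all weighted games.

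We have not settled the case of unequal budgets with a fixed $\alpha\in(0,1)$. There, the influence on a target runs both ways, and the reduction does not apply as it stands. Nor have we examined equilibria of inverse-polynomial accuracy.

\sect{A. Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}%
The first two proofs use the flow representation of Behnezhad et al.\ (2023). Consider the graph with vertices $(k,t)$ in which an edge from $(k-1,t)$ to $(k,t+x)$ stands for the bid $x$ on battlefield $k$. Pure strategies of player $i$ are paths from $(0,0)$ to $(K,N^i)$, and we keep only the edges on such paths. Mixed strategies induce unit flows, and marginals are linear in the flow. Conversely, a unit flow decomposes efficiently into polynomially many paths.

Give each edge the payoff of its bid against the opponent's marginal. A \textit{potential} is a function on the vertices that vanishes at $(0,0)$ and increases along each edge by at least the payoff of that edge. The best-response payoff is the least value of a potential at $(K,N^i)$.

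\begin{proof}[Proof of Proposition 1]
Consider the function
\[
\max_s\pi^A(s,\sigma)-\pi^A(\sigma,\sigma)=\max_s\pi^A(s,\sigma)-\frac12\sum_k\nu_k+\frac{1-\alpha}{2}\sum_{k,x}\nu_k\,\sigma_k(x)^2 .
\]
It is nonnegative, and it vanishes precisely at the symmetric equilibrium strategies, which exist (Nash, 1951). It is convex in the marginals, and strictly convex if $\alpha<1$. This proves uniqueness. In terms of a flow and a potential, its minimization is a convex quadratic program of polynomial size. Such programs can be solved exactly in polynomial time (Kozlov et al., 1980).
\end{proof}

\begin{proof}[Membership in PPAD]
Map each player's flow to the Euclidean projection, onto her flow polytope, of that flow plus her vector of edge payoffs. This map is Lipschitz and computable in polynomial time, and its fixed points are the equilibria. Finding a point that it moves by at most a given number, written in binary, is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010). This yields flows with exponentially small regrets.

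Given optimal potentials, a player's regret is the sum over edges of flow times slack. So on each edge, the flow or the slack is exponentially small. Require these small quantities to be zero, in addition to the linear constraints on flows and potentials. The least possible violation of this linear system is the value of a linear program of polynomial size. If the accuracy is high enough, that value must be zero. Any solution of the system is an exact equilibrium, and one can be found by linear programming.
\end{proof}

\begin{proof}[Proof of Lemma 1]
In Pure-Circuit, each variable is the output of exactly one gate and has to be assigned true, false, or neither. The output of a NOR gate must be true if both inputs are false, and false if some input is true. A PURIFY gate has one input and two outputs. At least one output must be true or false, and both must equal the input if the input is true or false. The problem is PPAD-complete (Deligkas et al., 2024). By inserting a NOR gate with two identical inputs before each PURIFY gate, we may assume that PURIFY gates negate their input. By taking disjoint copies, we may assume that the circuit is large.

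For each variable, create an auxiliary cell and a value cell. For each gate, create a gate cell. The two nodes of a gate cell have as sources the value cells of the inputs (the same cell twice for a single input), with threshold $0$. Both nodes of a variable's auxiliary cell have as source the cell of the gate that outputs the variable. Their threshold is $1$ for a NOR gate and for the first output of a PURIFY gate, and $-1$ for the second output. Both nodes of the value cell have the auxiliary cell as source, with threshold $0$.

Given a solution, call a cell true if its sum is $2$ and false if its sum is $-2$. Assign to each variable the state of its value cell. The cell of a NOR gate has sum $2$ if both inputs are false, and sum at most $0$ if one is true. The auxiliary cell is then false or true, respectively, and the value cell is the opposite, as required. A true or false input of a PURIFY gate is negated three times. Moreover, the sum of its gate cell is always at distance at least $1$ from one of the thresholds $\pm1$, so that one output is true or false.

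Finally, list the auxiliary cells first, then the value cells, and then the gate cells. Arrange each of the first two classes in nonincreasing order of sources. The network is then ordered, with $m_0$ the last node of the value cells.
\end{proof}

\begin{proof}[Proof of Lemma 2]
(i) We have $V(p_e-q_e)=2u\delta V-4g_e+O(E)$ and $\beta_e=2u+O(m^{24}/V)$. As $\omega=O(m^{24})$ and $\delta m^{24}=E$,
\begin{equation}\label{De}
2V/v_e=\delta V-2g_e/u+O(E),\qquad D_e=\delta V-2g_e/u+O(E).
\end{equation}
Since $g_{e+1}-g_e\ge\Lambda$, this gives both claims about $v_e$. The estimate of $\lambda_e$ follows from $J\mu=x_*/\delta-1$. Also, $\lambda_{e+1}-\lambda_e\ge\frac{v_e}{2}\cdot4\Lambda/V$.

(ii) Every target is at distance at least $L/2$ from every $g_e$. By \eqref{saw}, its reference entry exceeds $\beta_e$ if and only if $\phi(\gamma_j)>\phi_{c(e)}$. Counting these targets with \eqref{saw}, and noting that $O(mC)$ other entries exceed $\beta_e$, we get
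\[
\hat r_e=n-j_*+\bar g_{c(e)}+O(mC).
\]
For $e<m$, the value of group $e$ lies between $\lambda_e$ and $\lambda_{e+1}$, at a distance of more than $\Lambda/(\delta V)$ from both. By \eqref{sizes} and \eqref{De}, its size must be
\[
\hat r'_e-\hat r'_{e+1}-2L=\tfrac2u(g_{e+1}-g_e)-(\bar g_{c(e+1)}-\bar g_{c(e)})+O(mC).
\]
By \eqref{layout}, this is at least $\Lambda-O(mC)>0$. The remaining claims follow from \eqref{sizes} and \eqref{De}, because all target entries exceed $\frac74$.

(iii) At integers, $\Theta_\xi(t)$ is a minimum of sums of entries. It is therefore $1$-Lipschitz in the list with respect to the sum of absolute differences. It is also $H$-Lipschitz in $t$. Thus, $\Gamma$ has modulus at most $(3n+2HZ/(\delta\mu))/V\le\frac12$, and its values lie in $[0,3\eps]$.

In $\mathcal L(\hat\xi)$, the $n$ target entries equal $2+O(\eps)$, and the $2\delta V$ other entries sum to $O(\delta V)$. As $T=O(E)$, it follows that $\hat\xi_j=2(n-2j)^+/V+O(\eps^2)$. Hence, $\sum_j\hat\xi_j=\eps^2V/2+O(\eps^3V)$. Using (ii) and $\eps^3=\delta/m$, we find
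\[
\frac{\Theta_{\hat\xi}(0)}{V}=2\eps-\eps^2+\frac{\kappa\delta}{2}+O(\delta/m),\qquad
\widehat F(0)=2\eps-\eps^2+\frac{3\delta}{4}+O(\delta/m).
\]
The difference changes sign on $[\frac54,\frac74]$. Moreover, $\Theta_{\hat\xi}(0)$ is $O(V)$-Lipschitz in $\kappa$, and it can be approximated by iterating $\Gamma$. So bisection finds $\kappa$.
\end{proof}

\noindent The following remarks prepare the remaining proofs. Fewer than $(N+1)V$ reserve fields are occupied by a given player with probability above $1/V$. Hence, soldiers withdrawn from anywhere can always be placed on reserve fields where each earns at least $\mu'=\mu(1-1/V)$. This has three consequences.
\begin{itemize}
\item[(a)] $W^A$ and $W^B$ are strictly increasing.
\item[(b)] A bid $t\ge1$ is used on a minor battlefield only if the opponent uses $t-1$ there.
\item[(c)] No bid on a relay exceeds $v_e/\mu'$, so a player has $O(m^{21})$ soldiers on relays.
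\end{itemize}
Also, $W^A$ and $W^B$ are bounded by the sum of the $N+1$ largest minor values. Thus,
\begin{equation}\label{Wbound}
W^i(t)\le(2\eps+O(\delta))V\qquad(t\le N+1).
\end{equation}

\begin{proof}[Proof of Lemma 3]
The best payoff with remainder $t$ is $W^A(t)+V\Pr(R^B\ge t)$ for $A$, and $W^B(t)+V\Pr(R^A\ge t+2)$ for $B$. Player $A$ secures $V$ with remainder $0$, so she never uses remainder $N+1$. Compare $t$ with $t+1$, and apply (a). If $A$ uses $t$, then $B$ uses $t$. If $B$ uses $t<N$, then $A$ uses $t+2$.

Starting from an odd remainder, these implications would lead to $N+1$. So all used remainders are even, and $B$ uses $N$. Her payoff is thus $W^B(N)<V$. If $A$ did not use $0$, then $B$ could obtain $V$ with remainder $0$. Hence, $A$ uses $0$, and both players use all even remainders. The formulas are the indifference conditions.
\end{proof}

\begin{proof}[Proof of Lemma 4]
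By Lemma 3 and \eqref{Wbound}, $A$ is present on a given minor battlefield with probability at most $F(1)\le2\eps+O(\delta)$. On a minor battlefield of value $v$, player $B$'s first soldier therefore earns at least $(1-3\eps)v$, and all further soldiers together earn at most $vF(1)$. If a relay is empty, it pays to move there any soldier of the remainder who is not the first on a relay. This proves the last claim, and it shows that a relay is empty with probability at most $\Pr(R^B<Z)=O(E/V)$.

With remainder $N$, player $B$ occupies all targets, markers, and spacers. Indeed, by (c) and Lemma 2(ii), she then has a soldier on a reserve field or a second soldier on a battlefield of value below $3$, and this soldier earns only $O(\eps)$. Each target, marker, or spacer is thus left empty by $B$ with probability at most $W^A(N)/V\le3\eps$. It follows that $A$ earns at most $a_1/2$ per soldier on minor battlefields other than relays. This improves the bound to $W^A(N)/V\le\eps+O(\delta)$.

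Consequently, a bid of one by $A$ on a target, marker, spacer, or relay earns at most $2\eps+O(\delta)<\mu'$, and it is never used. By (b) and induction, $A$'s bids on these battlefields are even, and $B$'s are zero or odd. On a target, marker, or spacer, reducing a bid of $B$ from three or more to one costs at most $a_1F(1)<2\mu'$. So $B$ bids at most one there, and $A$ at most two.

As $n>N/2$, player $A$ always leaves some target unattacked, and two soldiers would earn at least $2$ there. So she ignores markers and spacers, whose values are below $2$. The number of her soldiers on reserve fields is even, and hence zero for the same reason. By (b), $B$ bids at most one on reserve fields.
\end{proof}

\begin{proof}[Proof of Lemma 5]
(i) Fix a relay of value $v$, and let $2t+1$ be $B$'s highest used bid there. By (b), she uses $1,3,\dots,2t+1$. Comparison with reserve fields gives $\rho_i\ge\mu$, i.e.,
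\begin{equation}\label{mass}
\Pr(X=2i)\ge2\mu/v\qquad(1\le i\le t).
\end{equation}
Also, $G_i=\rho_i=0$ for $i\ge t+2$. If $A$ uses the bid $2i$, comparison with an unattacked target gives $G_i\ge2$. Finally, by Lemma 3, each positive remainder of $A$ and each remainder of $B$ below $N$ has probability $O(1/(\delta V))$.

Suppose that $G_i<G_{i+1}$, where $1\le i\le t$. Whenever $A$ bids $2i$, she attacks every target with $a_j>G_i$ and none with $a_j<G_{i+1}$. This determines the set of attacked targets. By (c), her remainder is confined to $O(m^{21})$ positive values. Hence, $\Pr(X=2i)=O(m^{26}/V)$, contradicting \eqref{mass}.

Suppose that $\rho_i<\rho_{i+1}$, where $1\le i\le t$. Then $A$ uses $2i+2$, so that $\Pr(Y=2i+1)\ge2/v$. Consider the singles off the relays. Whenever $B$ bids $2i+1$, she omits at most one of them with price above $\rho_i$, and she buys at most one with price below $\rho_{i+1}$. As $\rho_i\ge\mu$, her remainder is confined to $O(m^{21})$ values, all below $N$. This is again a contradiction.

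Now, any selection of pairs and singles can be turned into an allocation that earns at least as much. If a pair is selected without its predecessor, take the predecessor instead. If a pair of $B$ is selected without the single on its relay, take that single and a reserve field instead. Optimal allocations are therefore optimal selections.

(ii) There are more than $N/2$ targets, with distinct gains of at least $2$. The gains on a relay sum to $v$, so at most $v/2$ of them reach $2$. Hence, the pairs with a given gain of at least $2$ occupy $O(E)$ consecutive ranks, and the pairs with gain above $a_1$ occupy the first $O(E)$ ranks. The relays have total value $O(E)$, and all other minor values are below $3$. By Lemma 3, $F$ thus changes by $O(E/V)$ over $O(E)$ ranks.

(iii) At most $j_*+O(E)$ gains exceed $2+V^{-2}$, and the total excess of gains over $2$ is $O(E)$. By Lemma 3, there is $w_0=O(E)$ with
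\[
V\Pr(R^B<t)=t+w_0+O(1)\qquad(\eps V/2\le t\le N).
\]
Suppose that at least $M$ entries exceed $\rho$, and that $B$ buys at least $k\ge1$ of the $h$ pairs. She omits at most one higher entry, since she could otherwise exchange a pair for a better pair or for two better singles. Thus, $R^B\ge M+2k-1$. Averaging over $k=1,\dots,h$ gives $r\ge M+h-O(1)$. Likewise, if at most $M$ entries are at least $\rho$ and she omits at least $k$ of the pairs, then at most one soldier is spent on a lower entry. Thus, $R^B\le M-2k+1$, and averaging gives $r\le M-h+O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma 6]
Player $A$ uses $O(1/\delta)$ bids on each relay. The relays therefore contribute $O(E)$ positive entries to $B$'s list, with sum $O(E)$. Markers, spacers, and reserve fields have prices equal to their values. Hence, the $N$ largest entries can be matched with those of $\mathcal L(\xi)$ with total error $O(E)$. Further, $W^B(t)$ equals the sum of the $t$ largest entries, up to the price of one pair. By Lemma 3, $VF(i)=\Theta_\xi(2i)+O(E)$ for all $i$.

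Target $j$ has rank $j+O(E)$ in $A$'s ranking, and $T=O(E)$. So $\|\xi-\Gamma(\xi)\|_\infty=O(E/V)$, and $\|\xi-\hat\xi\|_\infty=O(E/V)$ by Lemma 2(iii). Therefore, $W^B(N)=\Theta_{\hat\xi}(0)+O(E)$, i.e., $\eta=O(E)$.

More than $\eps V/3$ targets are never attacked and have price at least $2$. The total excess of entries over $2$ is $O(E)$. Hence, $W^B(t)=2t+O(E)$ for $t\le\eps V/4$, which gives the estimates of $F(i)$ and $\xi_j$. In the product $a_j(1-\xi_j)$, the cross term $4\omega(\gamma_j)\gamma_j/V^2$ is $O(E/V)$, because $\omega(\gamma_j)=0$ unless $0<\gamma_j<j_*$. This gives the prices for $j\le\eps V/10$. The claim for larger $j$ follows because $\xi_j$ is nonincreasing in $j$.

By \eqref{saw}, only $O(E)$ targets have a reference entry within $O(E/V)$ of $\beta_e$. This yields the first two counts. The last one holds because no target, marker, or spacer has a price within $\Lambda/(\delta V)$ of $\lambda_e$.
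\end{proof}

\begin{proof}[Proof of Lemma 7]
Write $v=v_e$. By Lemma 2, and since $J\delta=1-\eps-\delta$,
\[
\Pr(Y\ge5)=1-\frac{r_2+w_0}{V}=\big(J+\tfrac12+o(1)\big)\delta-\frac{r_2-\hat r'_e}{V}.
\]
We first record four implications.

\smallskip
(I) \textit{If $r_2\ge\hat r'_e-\delta V/8$, then $x_{J+3}=0$ and $\rho_i\le\mu$ for $i\ge3$, so that $x_3\le2J\mu/v$.} Indeed, $\Pr(Y\ge5)\le(J+\frac34)\delta$. Each $i\ge3$ with $x_i>0$ requires $\Pr(Y=2i-1)\ge2/v$, so there are at most $J$ such $i$. If there is one, then $r_3\ge r_2+2V/v\ge\hat r'_e+\delta V/2$. Only $\hat r'_e+O(m^{24})$ entries exceed $\mu$, so Lemma 5(iii) gives $\rho_3\le\mu$.

\smallskip
(II) \textit{If $r_2\le\hat r'_e+\delta V/8$, then $\rho_i\ge\mu$ for $i\le J+2$, so that $x_3\ge2J\mu/v$.} Indeed, $\Pr(Y\ge5)\ge(J+\frac14)\delta$. By \eqref{mass}, $x_2\le F(1)-2\mu/v$. So Lemma 5 gives $G_i\le a_1$ for $i\ge2$, and each bid of $B$ from $5$ upward has probability at most $a_1/v$. She must therefore use the bid $2J+5$, and \eqref{mass} applies.

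\smallskip
(III) \textit{If $\rho_1\le\beta_e^+$, then $x_1=p_e+O(E/V)$, $x_2\ge q_e-O(E/V)$, and $r_2-r_1\ge D_e-o(1)$.} By Lemmas 5(iii) and 6, $r_1\ge\hat r_e-C-O(E)$. Thus, $G_1=v(r_1+w_0)/V>a_1$, and $x_1=F(1)-O(E/V)=p_e+O(E/V)$. The bound on $x_2=x_1-2\rho_1/v$ follows from the definition of $v_e$. By Lemma 6, the target at position $g_e-\Lambda/4$ is attacked with probability less than $x_2$. Its value, $2+\omega(g_e)/V+O(V^{-2})$, is therefore at most $G_2$. Now use \eqref{link}.

\smallskip
(IV) \textit{If $\rho_1\ge\beta_e^-$, then $x_2\le q_e+O(E/V)$ and $r_2-r_1\le D_e+o(1)$.} This follows in the same way from $x_1\le F(1)$, by comparison with the target at position $g_e+\Lambda/4$.

\smallskip
Suppose that $\rho_1<\beta_e^-$. By Lemmas 5(iii) and 6, $r_1\ge\hat r_e+C-O(E)$. By (III) and \eqref{sizes}, $r_2\ge\hat r'_e+C-O(E)$. As $C=mE$, the same two lemmas force $\rho_2<\lambda_e-\Lambda/(\delta V)$. With (I),
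\[
x_2=x_3+\frac{2\rho_2}{v}<\frac2v\Big(J\mu+\lambda_e-\frac{\Lambda}{\delta V}\Big)\le q_e-\frac{\Lambda}{2V},
\]
which contradicts (III).

Suppose that $\rho_1>\beta_e^+$. Then $r_1\le\hat r_e-C+O(E)$, and (IV) gives $r_2\le\hat r'_e-C+O(E)$. This forces $\rho_2>\lambda_e+\Lambda/(\delta V)$. With (II), we get $x_2\ge q_e+\Lambda/(2V)$, which contradicts (IV).

Hence, $\beta_e^-\le\rho_1\le\beta_e^+$, and so $r_1=\hat r_e+O(C)$. Both (III) and (IV) apply, which gives the claims about $x_1$, $x_2$, and $r_2-r_1$. Then $r_2=\hat r'_e+O(C)$, so that both (I) and (II) apply, which determines $x_i$ for $i\ge3$. Finally, $\rho_2=vx_2/2-J\mu=\lambda_e+O(E/(\delta V))$.
\end{proof}

\begin{proof}[Proof of Lemma 8]
Let $k$ and $l$ be relays of the same block, and let $\bar Y=\max\{Y,1\}$. By Lemma 4, $A$'s share of a relay is $\mathbf 1_{X>\bar Y}$, and $B$'s share is $1-\mathbf 1_{X>\bar Y}-\mathbf 1_{X=0}\mathbf 1_{Y=0}$.

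Consider two deviations. Player $A$ always exchanges her bids on $k$ and $l$. Player $B$ exchanges hers whenever both are positive. By the last claim of Lemma 4, $B$'s deviation always exchanges $\bar Y_k$ and $\bar Y_l$, and it leaves her zeros in place. The expected gains from the two deviations are therefore opposite numbers. As neither is positive, both are zero. In particular, the exchange is payoff-neutral at every pure strategy that $A$ uses.

Suppose that, for $i=1$ or $i=2$, the gain $G_i$ is larger on $k$ than on $l$. By Lemmas 3 and 5, $A$ uses a remainder at which she buys exactly the pairs whose gain is at least the larger of the two. She then bids more on $k$ than on $l$, and the exchange replaces some of her pairs by strictly worse ones. This is impossible. So $G_1$ and $G_2$ agree, and hence so do $r_1$ and $r_2$.

Next, sort $B$'s singles by price and join them in consecutive twos. As her remainder is even, she buys the most profitable among these twos and her pairs. If $\rho_i$ were larger on $k$ than on $l$, for $i=1$ or $i=2$, she would buy the pair on $k$ whenever she buys the one on $l$, and at one further remainder. The ranks $r_i$ would then differ. So $\rho_1$ and $\rho_2$ agree. As $x_3$ agrees by Lemma 7, so do $x_2$ and $x_1$.
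\end{proof}

\begin{proof}[Proof of Lemma 9]
We repeat the proof of Lemma 6 with the information from Lemma 7. Up to $O(m^{34}/V)$, the single on a relay has price $H$, the first pair has price $2u$, and the second pair has price $\lambda_e$. Later pairs have price $\mu$ or zero. So the $N$ largest entries of $B$'s list match those of $\mathcal L(\xi)$ with total error $o(1)$. It follows that $VF(i)=\Theta_\xi(2i)+O(1)$ for $i>Z$. Moreover, $\Theta_\xi$ is $3$-Lipschitz on $[Z,\infty)$.

All $Z$ first pairs precede target $j$ in $A$'s ranking. On each relay, pairs $3,\dots,J+2$ are bought with the probabilities $k\delta\mu+o(\delta\mu)$, where $k=J,\dots,1$ and $J\delta\mu=x_*-\delta$. At most one later pair has a positive gain. By Lemma 5(i) and (ii), the number of relay pairs that precede target $j$ is therefore $T(\xi_j)+O(Z)$, whether or not ties are counted. Hence, $\|\xi-\Gamma(\xi)\|_\infty=O(Z/V)$, and so $\|\xi-\hat\xi\|_\infty=O(Z/V)$. We conclude that
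\[
\eta=\Theta_\xi(0)-\Theta_{\hat\xi}(0)+O(1)=O(nZ/V)=O(L/m).
\]
By Lemma 6, targets with $\omega(\gamma_j)>0$ have prices below $2$. So the $Z$ singles on relays are followed in $B$'s list by more than $\eps V/3$ entries in $[2,2+V^{-2}]$. Thus, $W^B(t)=2t+(H-2)\min\{t,Z\}+o(1)$ for $t\le\eps V/4$. The formula for $F$ now follows from Lemma 3.
\end{proof}

\sect{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ahmadinejad, A., Dehghani, S., Hajiaghayi, M., Lucier, B., Mahini, H., and Seddighin, S. (2019). From duels to battlefields: Computing equilibria of Blotto and other games. \textit{Mathematics of Operations Research}, 44(4):1304--1325.

Arad, A. and Rubinstein, A. (2012). Multi-dimensional iterative reasoning in action: The case of the Colonel Blotto game. \textit{Journal of Economic Behavior \& Organization}, 84(2):571--585.

Behnezhad, S., Dehghani, S., Derakhshan, M., Hajiaghayi, M., and Seddighin, S. (2023). Fast and simple solutions of Blotto games. \textit{Operations Research}, 71(2):506--516.

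Bichler, M. and Ghosh, A. (2026a). The complexity of multiplayer Colonel Blotto games with player-specific values. arXiv:2609.30019.

Bichler, M. and Ghosh, A. (2026b). The complexity of discrete Colonel Blotto games. arXiv:2612.00487.

Chen, X., Deng, X., and Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. \textit{Journal of the ACM}, 56(3).

Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2024). Pure-Circuit: Tight inapproximability for PPAD. \textit{Journal of the ACM}, 71(5).

Etessami, K. and Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. \textit{SIAM Journal on Computing}, 39(6):2531--2597.

Ewerhart, C. and Ka\'zmierowski, S. (2024). An equilibrium analysis of the Arad-Rubinstein game. arXiv:2403.17139.

Hart, S. (2008). Discrete Colonel Blotto and General Lotto games. \textit{International Journal of Game Theory}, 36:441--460.

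Hofbauer, J. and Sandholm, W.~H. (2009). Stable games and their dynamics. \textit{Journal of Economic Theory}, 144(4):1665--1693.

Kozlov, M.~K., Tarasov, S.~P., and Khachiyan, L.~G. (1980). The polynomial solvability of convex quadratic programming. \textit{USSR Computational Mathematics and Mathematical Physics}, 20(5):223--228.

Nash, J. (1951). Non-cooperative games. \textit{Annals of Mathematics}, 54(2):286--295.

Papadimitriou, C.~H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. \textit{Journal of Computer and System Sciences}, 48(3):498--532.

Pollatos, V. and Kontogiannis, A. (2026). The complexity of computing Nash equilibria in Colonel Blotto games. arXiv:2610.05956.

\endgroup
\end{document}
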